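# OPTIMALLY ROBUST DIRECTION ESTIMATION FOR SYMMETRIC UNIMODAL DENSITIES OF UNKNOWN SHAPE

Claude

*Autonomous unpublished manuscript*

He and Simpson showed that the circular median has the highest breakdown slope at every symmetric unimodal density, among estimators that are Fisher consistent for such densities. We determine what becomes of this theorem on the unit sphere in $R^p$. Call a density regular if it is positive, continuously differentiable and invariant under reflection in an axis, with negative derivative along the meridians between the poles. We construct one estimator, using no knowledge of shape or concentration, whose lower breakdown slope any given competitor can exceed only on a set of regular densities of the first Baire category. At every regular density it achieves at least the fraction $\{p/(2p-2)\}^{1/2}$ of the highest slope available there to a Fisher consistent estimator, and no estimator guarantees a larger fraction. Thus a uniformly most robust estimator for these densities exists only on the circle. At rotationally symmetric unimodal densities there is no loss: the same estimator has the highest breakdown function, at all distances, among equivariant estimators that are Fisher consistent for rotationally symmetric distributions. At the von Mises distributions its Kullback–Leibler standardized slope exceeds $(2/\pi)^{1/2}$ for every dimension and concentration.

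*AMS subject classifications.* Primary 62F35; secondary 62H11, 62G35.

*Key words and phrases.* Adaptation, Baire category, breakdown function, breakdown slope, circular median, Jung's constant, SB-robustness, von Mises distribution.

## 1. Introduction.

No outlier can carry a direction estimate arbitrarily far, so its robustness has to be judged by how quickly contamination moves it. Ko and Guttorp (1988) measured this movement against the dispersion of the data, and called an estimate SB-robust if the ratio stays bounded. He and Simpson (1992) used the breakdown function, the fraction of contamination needed to produce a given error, and its slope at 0. Their Theorem 5.2 says that, at every symmetric unimodal density on the circle, the median has the highest slope among Fisher consistent estimators and also attains their bound on the breakdown point. In higher dimensions they proved SB-robustness for a class containing the hyperspherical median (their Theorem 6.2), but gave no optimality theorem for the slope. Ko and Chang (1993) developed the influence function theory of M-estimators on spheres. Liu and Singh (1992) studied depth-based medians. Breakdown bounds for deepest points are given by Pandolfo, Paindaveine and Porzio (2018) and Louvet and Paindaveine (2026).

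The closest general results concern the contamination bias in a parametric family. He and Simpson (1993) extended a two-point argument of Huber (1964) to a general lower bound, and showed that locally linear estimators miss it by a factor that grows with the dimension. Minimum distance functionals come within a factor of two of the best sensitivity [Donoho and Liu (1988)]. A factor of about two also appears for the halfspace and projection medians in Euclidean space [Chen and Tyler (2002), Adrover and Yohai (2002)]. These results do not say whether one estimator can be best for all shapes at once, as the circular median is. We answer that question in every dimension, with exact constants.

Symmetry on the circle has two natural extensions. One may ask for invariance under all rotations about an axis, as for the von Mises density

$$f(x)\propto e^{\kappa x'\mu},\qquad \kappa>0. \tag{1.1}$$

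Or one may ask only for invariance under reflection in the axis, which admits oval contours such as those of Kent (1982). The answers in the two cases differ.

Section 2 attaches two numbers to a smooth, strictly unimodal density $f$ with reflection symmetry. The first, $\bar\beta(f)$, is the highest slope that a Fisher consistent estimator can have at $f$. The second, $\beta_0(f)$, solves an approximation problem in $L_1$. Section 3 constructs an estimator $T^*$ that makes no reference to $f$.

The main results are in Section 4. The slope of $T^*$ is at least $\beta_0(f)$ at every such $f$, while any estimator has slope at most $\beta_0(f)$ outside a set of the first category. The infimum of $\beta_0/\bar\beta$ is exactly $\{p/(2p-2)\}^{1/2}$, the reciprocal of Jung's constant for the tangent space. It equals 1 on the circle and decreases to $2^{-1/2}$ as $p$ grows.

Section 5 shows that the rotationally symmetric densities are among the exceptional points. There $T^*$ attains the two-point bound on the whole breakdown function, with no smoothness assumption. We deduce the best possible constant in SB-robustness, and explain how the results apply to samples. Section 6 contains the proofs.

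## 2. Generalities: Symmetric models and two slopes.

Let $S_p$ be the unit sphere in $R^p$, $p\ge2$, with angular distance $d(\mu,\nu)=\cos^{-1}(\mu'\nu)$. Densities and the norm $\|\cdot\|_1$ refer to the uniform probability $\lambda$ on $S_p$, and $F$ denotes the distribution with density $f$. We write $|v|$ for Euclidean length, $\|G-H\|_V=\sup_B|G(B)-H(B)|$, and $m(H)=\int x\,dH$. The image of $H$ under an orthogonal map $\Gamma$ is $\Gamma H$.

An *estimator* $T$ assigns to each distribution $H$ a nonempty set $T(H)\subset S_p$. It is *equivariant* if $T(\Gamma H)=\Gamma T(H)$ for all orthogonal $\Gamma$. Sets allow for ties, and we always charge an estimator with its worst value. The $\varepsilon$-contaminations of $F$ are the distributions $H\ge(1-\varepsilon)F$. If $F$ has center $\mu$, the breakdown function is

$$\varepsilon^*(\delta;T,F)=\inf\{\varepsilon:\ d(t,\mu)\ge\delta\text{ for some }H\ge(1-\varepsilon)F\text{ and }t\in T(H)\},$$

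with $\inf\emptyset=1$. The lower breakdown slope and the breakdown point are

$$\beta^-(T,F)=\liminf_{\delta\downarrow0}\frac{\varepsilon^*(\delta;T,F)}{\delta},\qquad \varepsilon^*(T,F)=\sup_{\delta<\pi}\varepsilon^*(\delta;T,F).$$

These are the definitions of He and Simpson (1992). We usually call $\beta^-$ simply the slope.

Use polar coordinates $x=\mu\cos\theta+\omega\sin\theta$, where $\omega\perp\mu$ is a unit vector. A distribution is *symmetric* about $\mu$ if it is invariant under $R_\mu=2\mu\mu'-I$. It is *rotationally symmetric* if it is invariant under every orthogonal map fixing $\mu$. A density is *unimodal* about $\mu$ if it is nonincreasing in $\theta$ for each $\omega$. We use two classes, each restricted to distributions with nonzero mean vector.

- $U(\mu)$ consists of the distributions with a density that is symmetric and unimodal about $\mu$.
- $Q(\mu)$ consists of the rotationally symmetric distributions with $H\{x'\mu>c\}\ge H\{x'\mu<-c\}$ for all $c\ge0$. This class comes from Section 4 of He and Simpson (1992).

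In both classes the center $\mu$ is the direction of the mean vector. An estimator is *Fisher consistent* for $U$ if $T(H)=\{\mu\}$ for all $\mu$ and all $H\in U(\mu)$, and similarly for $Q$.

A density in $U(\mu)$ is *regular* if it is positive and continuously differentiable, and $\partial f/\partial\theta<0$ for $0<\theta<\pi$. Let $\mathcal F$ be the set of regular densities, with all centers allowed, in the $C^1$ topology. It contains (1.1). It also contains the Kent densities, proportional to $\exp[\kappa x'\mu+b\{(x'\gamma_1)^2-(x'\gamma_2)^2\}]$ with $\mu,\gamma_1,\gamma_2$ orthonormal, when $2|b|\le\kappa$.

Fix $f\in\mathcal F$ with center $\mu$. For $v\perp\mu$, let $\Gamma_v=\exp(v\mu'-\mu v')$. This rotation carries $\mu$ through the angle $|v|$, in the direction $v$, to the point $\mu_v=\Gamma_v\mu$. Put

$$D_vf(x)=\frac{d}{ds}f(\Gamma_{-sv}x)\Big|_{s=0},\qquad \bar\beta(f)=\min_{v\perp\mu,\ |v|=1}\|D_vf\|_1 .$$

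The function $D_vf$ is linear in $v$. For a unit vector $v$ it equals $-\partial f/\partial\theta$ on the meridian $\omega=v$, so $\bar\beta(f)>0$. On the circle, $\bar\beta(f)$ is the slope of the median.

**PROPOSITION 2.1.** *For each $f\in\mathcal F$, the maximum of $\beta^-(T,F)$ over the estimators that are Fisher consistent for $U$ is $\bar\beta(f)$.*

The estimator attaining this maximum is allowed to depend on $f$. To describe what is possible without knowing $f$, define $\beta_0(f)$ to be the supremum of the numbers $c\ge0$ with the following property:

$$\text{for every }g\in L_1\text{ there is }w\perp\mu\text{ with }\ c|v-w|\le\|g-D_vf\|_1\ \text{ for all }v\perp\mu. \tag{2.1}$$

One can think of $g$ as the first-order departure of the observed density from $f$. The right side measures how much contamination is needed to explain $g$ by a symmetric density centered at $\mu_v$. The estimator has to choose a single $w$ for all these explanations.

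Taking $g=0$ shows that $\beta_0\le\bar\beta$. Also, if $u_1,\dots,u_n\perp\mu$ are unit vectors with 0 in their convex hull, then every $w$ has $|u_i-w|\ge1$ for some $i$. Hence, for any $g\in L_1$,

$$\beta_0(f)\le\max_i\|g-D_{u_i}f\|_1. \tag{2.2}$$

**LEMMA 2.1.** *$\mathcal F$ is a Baire space. The center, $\bar\beta$ and $\beta_0$ are continuous functions on it.*

## 3. A shape-free estimator.

The construction has two steps. The first measures the asymmetry of $H$ about each axis by

$$a_H(\nu)=\|H-R_\nu H\|_V .$$

This function is lower semicontinuous, since it is a supremum of continuous functions of $\nu$. Let $a_*$ be its minimum over $\{\nu:\nu'm(H)\ge0\}$, and put

$$N(H)=\{\nu:\ \nu'm(H)\ge0,\ a_H(\nu)\le a_*^{1/2}\}.$$

This set is nonempty because $a_*\le1$. Define $T_0(H)$ as the set of maximizers of

$$\rho_H(t)=\sup\{c\ge0:\ c\,d(t,\nu)\le a_H(\nu)\text{ for all }\nu\in N(H)\}\in[0,\infty].$$

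Maximizers exist because the sets $\{\rho_H\ge c\}$ are closed. Minimizing a distance from symmetry is an old idea [Schuster and Narvarte (1973)]. The estimator $T_0$ instead takes a weighted center of all the nearly symmetric axes.

The second step makes use of rotational symmetry where it is present. Call a measure $M\le H$ a *component* of $H$ with center $\nu$ if it has a density $\psi(x'\nu)$, with $\psi\ge0$ nondecreasing. Let $C(H)$ be the set of $t\in S_p$ satisfying both of the following conditions.

(C1) $H\{x't\ge0\}\ge1/2$.

(C2) $M\{x'u>0\}\le1/2$ for every component $M$ of $H$ and every unit vector $u$ with $u't\le0$.

Condition (C1) is essentially the one by which He and Simpson (1992) obtain their optimal breakdown point. Condition (C2) says that no component puts a majority in an open hemisphere that misses $t$.

**THEOREM 3.1.** *For every distribution $H$ on $S_p$, the set $C(H)$ is compact and nonempty.*

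We can therefore define

$$T^*(H)=\bigcup_{t_0\in T_0(H)}\ \operatorname*{arg\,min}_{t\in C(H)}d(t,t_0).$$

**PROPOSITION 3.1.** *$T^*$ is equivariant, and it is Fisher consistent for both $U$ and $Q$. At every $F\in U(\mu)$ its breakdown point is at least*

$$\bar\varepsilon=1-(2q_0)^{-1},\qquad q_0=F\{x'\mu\ge0\}. \tag{3.1}$$

The quantity (3.1) is the bound (4.2) of He and Simpson (1992).

## 4. Local stability under reflection symmetry.

Our extension of the optimality of the circular median is as follows.

**THEOREM 4.1.** (i) *$\beta^-(T^*,F)\ge\beta_0(f)$ for every $f\in\mathcal F$.*

(ii) *For any estimator $T$, there is a dense $G_\delta$ subset of $\mathcal F$ on which $\beta^-(T,F)\le\beta_0(f)$.*

*Consequently, for any $T$, the set of $f\in\mathcal F$ with $\beta^-(T,F)>\beta^-(T^*,F)$ is of the first category.*

Part (ii) assumes neither equivariance nor Fisher consistency. The exceptional set depends on $T$, and Proposition 2.1 shows that it cannot be dispensed with where $\beta_0<\bar\beta$. The situation resembles superefficiency [Le Cam (1953)], with category in place of measure.

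The next result gives the exact cost of not knowing the shape.

**THEOREM 4.2.** *For every $p\ge2$,*

$$\max_T\ \inf_{f\in\mathcal F}\frac{\beta^-(T,F)}{\bar\beta(f)}=\inf_{f\in\mathcal F}\frac{\beta_0(f)}{\bar\beta(f)}=\Big(\frac{p}{2p-2}\Big)^{1/2}.$$

*The maximum is over all estimators and is attained by $T^*$. In particular, there is an estimator with $\beta^-(T,F)\ge\bar\beta(f)$ at every regular density if and only if $p=2$.*

The inequality $\beta_0/\bar\beta\ge\{p/(2p-2)\}^{1/2}$ rests on the extension of Jung's theorem to balls of unequal radii [Grünbaum (1959)]. Grünbaum (1960) related such expansion constants to projections in normed spaces, and (2.1) is a problem of that kind. For sharpness we exhibit densities whose derivatives realize the extreme configuration.

**EXAMPLE 4.1.** Let $p\ge3$, and let $f\in\mathcal F$ be rotationally symmetric, so that $\|D_vf\|_1=\bar\beta(f)|v|$. Take three coplanar unit vectors $u_i\perp\mu$ at angles of $2\pi/3$. Let $g$ be the pointwise median of the three functions $g_i=D_{u_i}f$. Then

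$$2|g-g_1|=|g_1-g_2|+|g_1-g_3|-|g_2-g_3|,$$

and similarly for $g_2$ and $g_3$. Thus (2.2) gives $\beta_0(f)\le(\sqrt3/2)\bar\beta(f)$. For $p=3$ equality holds, by Theorem 4.2. On the ordinary sphere, therefore, the worst case of that theorem is approached in every neighborhood of every von Mises density. We have not determined $\beta_0$ at rotationally symmetric densities for $p\ge4$.

## 5. Global stability under rotational symmetry.

Let $M$ be a finite measure with density $\psi(x'\nu)$, where $\psi\ge0$ is nondecreasing. For $0\le\delta\le\pi/2$ put

$$q_M(\delta)=M\{x'u>0\},\qquad\text{where }|u|=1\text{ and }u'\nu=\sin\delta. \tag{5.1}$$

For $\delta>\pi/2$ put $q_M(\delta)=q_M(\pi/2)$. In particular $q_F(\pi/2)=q_0$.

**THEOREM 5.1.** *Let $p\ge2$, and let $F\in U(\mu)$ be rotationally symmetric. Then*

$$\varepsilon^*(\delta;T^*,F)=1-\{2q_F(\delta)\}^{-1},\qquad 0<\delta\le\pi. \tag{5.2}$$

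*For $\delta\le\pi/2$, the right side is an upper bound on the breakdown function of every equivariant estimator. For $\delta\ge\pi/2$, it is an upper bound for every estimator that is Fisher consistent for $Q$. If $f$ is regular, then $\beta^-(T^*,F)=\bar\beta(f)$.*

The upper bounds use the arguments of Huber (1964) and He and Simpson (1992). The new assertion is that one estimator attains them for all $\delta$ and all these $F$. By Example 4.1 and Theorem 4.1(ii), when $p\ge3$ no estimator attains $\bar\beta$ throughout a neighborhood in $\mathcal F$ of a rotationally symmetric density.

At the von Mises distribution, He and Simpson (1992) standardize the slope by the Kullback–Leibler discrepancy. This gives $\beta^-_{\rm KL}=\beta^-/\{\kappa A(\kappa)\}^{1/2}$, where $A(\kappa)=I_{p/2}(\kappa)/I_{p/2-1}(\kappa)$ and $I_\tau$ is the modified Bessel function. SB-robustness means that $\inf_\kappa\beta^-_{\rm KL}>0$.

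**COROLLARY 5.1.** *At the density (1.1), for all $p\ge2$ and $\kappa>0$, the estimator $T^*$ has*

$$\beta^-_{\rm KL}=\Big(\frac2\pi\Big)^{1/2}\frac{I_{(p-1)/2}(\kappa)}{\{I_{p/2-1}(\kappa)I_{p/2}(\kappa)\}^{1/2}}>\Big(\frac2\pi\Big)^{1/2}.$$

*The infimum over $\kappa$ is $(2/\pi)^{1/2}$. No estimator that is equivariant, or Fisher consistent for $U$, has a higher slope at any $\kappa$.*

**REMARK.** Suppose an estimator has an influence function satisfying the usual consistency identity $E[\mathrm{IF}(X)s(X)']=I-\mu\mu'$, where $s(x)=\kappa(I-\mu\mu')x$ is the score. Since $E|s|^2=(p-1)\kappa A(\kappa)$, taking traces gives

$$\sup|\mathrm{IF}|\,\{\kappa A(\kappa)\}^{1/2}\ge(p-1)^{1/2}.$$

This is the familiar bound of Hampel, Ronchetti, Rousseeuw and Stahel (1986). By Lemmas 2.1 and 2.2 of He and Simpson (1992), such an estimator has $\beta^-_{\rm KL}\le(p-1)^{-1/2}$. Its SB-robustness therefore cannot be uniform in the dimension, whereas that of $T^*$ is.

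Because $T^*$ uses total variation and densities, it should be applied to a smoothed empirical distribution. Let $\hat H_n$ be the average of the uniform distributions on the caps of $\lambda$-measure $n^{-1/4}$ centered at the $n$ observations.

**PROPOSITION 5.1.** *Let $F\in U(\mu)$ have a positive continuous density, and let $X_1,X_2,\dots$ be independent with distribution $F$. Suppose the $n$th sample consists of $X_1,\dots,X_{n-k}$ and $k\le\varepsilon n$ further points, which may depend on the $X_i$ in any way. If $\varepsilon<\varepsilon^*(\delta;T^*,F)$, then almost surely, for all large $n$, every $t\in T^*(\hat H_n)$ satisfies $d(t,\mu)<\delta$.*

We make no claim about rates of convergence or about the cost of computing $T^*$.

## 6. Proofs.

With the center $\mu$ fixed, call a function $h$ even or odd according as $h\circ R_\mu=h$ or $h\circ R_\mu=-h$. The odd part $h^o=(h-h\circ R_\mu)/2$ satisfies $\|h^o\|_1\le\|h\|_1$. We have $R_\mu\Gamma_v=\Gamma_{-v}R_\mu$ and $R_{\mu_v}=\Gamma_vR_\mu\Gamma_{-v}$. The first identity shows that $D_vf$ is odd for $f\in\mathcal F$. The second shows that, if $H$ has density $h$,

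$$a_H(\mu_v)=\|(h\circ\Gamma_v)^o\|_1. \tag{6.1}$$

For $f\in\mathcal F$ we have $f\circ\Gamma_v=f-D_vf+o(|v|)$ uniformly on $S_p$. Hence

$$a_F(\mu_v)=\|D_vf\|_1+o(|v|). \tag{6.2}$$

We also use that $\Gamma_v$ moves each point by at most $|v|$, and that $d(\mu_v,\mu_w)\le|v-w|$.

**PROOF OF PROPOSITION 2.1.** Choose a unit vector $v$ with $\|D_vf\|_1=\bar\beta(f)$. For $\alpha>0$ let

$$h_\alpha=\max(f\circ\Gamma_{\alpha v},\,f\circ\Gamma_{-\alpha v}),\qquad \bar h_\alpha(\theta,\omega)=\sup_{\theta'\ge\theta}h_\alpha(\theta',\omega).$$

Both functions are even, $\bar h_\alpha$ is unimodal, and $\int h_\alpha\,d\lambda=1+\alpha\bar\beta+o(\alpha)$. If $b$ is the Lipschitz constant of $f$, then

$$f-b\alpha\le h_\alpha\le\bar h_\alpha\le f+b\alpha .$$

Fix $\eta>0$. For small $\alpha$, the function $h_\alpha$ is decreasing in $\theta$ on $[\eta,\pi-\eta/2]$, and $h_\alpha(\pi-\eta,\omega)>h_\alpha(\theta',\omega)$ for all $\theta'\ge\pi-\eta/2$ and all $\omega$. Thus $\bar h_\alpha=h_\alpha$ for $\eta\le\theta\le\pi-\eta$. As $\eta$ is arbitrary,

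$$Z_\alpha:=\int\bar h_\alpha\,d\lambda=1+\alpha\bar\beta+o(\alpha).$$

For small $\alpha$, the density $\bar h_\alpha\circ\Gamma_{-\alpha v}/Z_\alpha$ belongs to $U(\mu_{\alpha v})$ and dominates $f/Z_\alpha$. Fisher consistency gives $\varepsilon^*(\alpha;T,F)\le1-1/Z_\alpha$, so $\beta^-\le\bar\beta$.

Conversely, put $T(H)=\{\nu\}$ if $H\in U(\nu)$ for some $\nu$, and $T(H)=\{\mu\}$ otherwise. If $H\in U(\nu)$ dominates $(1-\varepsilon)F$, it also dominates $(1-\varepsilon)R_\nu F$. Hence $(1-\varepsilon)\{1+a_F(\nu)\}\le1$. Since $\nu$ is the direction of $m(H)$, it tends to $\mu$ uniformly as $\varepsilon\to0$. Now (6.2) gives $\beta^-(T,F)\ge\bar\beta$. □

**PROOF OF LEMMA 2.1.** The set $\{f>0,\ m(F)\ne0\}$ is open in the Banach space $C^1(S_p)$, and $\mu(f)=m(F)/|m(F)|$ is continuous on it. Within this set, $\int f\,d\lambda=1$ and $f\circ R_{\mu(f)}=f$ are closed conditions. For each $k$, the condition that $\partial f/\partial\theta<0$ on $1/k\le\theta\le\pi-1/k$ is open. So $\mathcal F$ is a $G_\delta$ set in a complete metric space, and is therefore a Baire space.

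Both $\bar\beta$ and $\beta_0$ are invariant under rotation. To prove continuity it thus suffices to compare densities $f,\tilde f$ with the same center and with $\|D_vf-D_v\tilde f\|_1\le\eta|v|$, where $\eta$ is small. Clearly $|\bar\beta(f)-\bar\beta(\tilde f)|\le\eta$.

Given $g$, let $v_0$ minimize $\|g-D_v\tilde f\|_1$. Apply Lemma 6.1 below to $a(v)=\|g-D_{v_0+v}\tilde f\|_1$, with $g-D_{v_0}\tilde f$ in place of $g$. This gives

$$\beta_0(\tilde f)\ge\beta_0(f)\,\frac{\bar\beta(f)-\eta}{\bar\beta(f)+\eta}.$$

Interchanging $f$ and $\tilde f$ finishes the proof. □

**LEMMA 6.1.** *Let $f\in\mathcal F$ have center $\mu$, let $c$ satisfy (2.1), and let $0\le\eta<\bar\beta=\bar\beta(f)$. Let $a$ be a function on a set $B\subset\mu^\perp$ containing 0. Suppose that, for some $g\in L_1$,*

$$a(v)\ge a(0)\quad\text{and}\quad a(v)\ge\|g-D_vf\|_1-\eta|v|\qquad\text{for all }v\in B.$$

*Then there is $w\perp\mu$ with*

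$$c\,\frac{\bar\beta-\eta}{\bar\beta+\eta}\,|v-w|\le a(v)\qquad\text{for all }v\in B.$$

**PROOF.** We have

$$\bar\beta|v|\le\|g\|_1+\|g-D_vf\|_1\le a(0)+a(v)+\eta|v|,$$

so $|v|\le2a(v)/(\bar\beta-\eta)$. With $w$ from (2.1),

$$c|v-w|\le a(v)+\eta|v|\le a(v)\frac{\bar\beta+\eta}{\bar\beta-\eta}.\qquad\square$$

**PROOF OF THEOREM 3.1.** Let $M$ be a component with center $\nu$. Project $x$ on a plane containing $\nu$, and let $\varphi\in(-\pi,\pi]$ be the angle of the projection from $\nu$. Under $\lambda$, this angle is uniform and independent of the length of the projection. Under $M$, it therefore has an even density that is nonincreasing in $|\varphi|$. So $\Psi(s)=M\{0<\varphi<s\}$ is continuous and concave on $[0,\pi]$, with $\Psi(0)=0$.

Write $\nu=t\cos\delta+u\sin\delta$, with $t,u$ orthonormal in that plane and $0\le\delta\le\pi/2$. In the notation (5.1),

$$q_M(\delta)=\Psi(\delta)+\Psi(\pi-\delta).$$

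Thus $q_M$ is continuous and nondecreasing, with $q_M(0)=M(S_p)/2\le1/2$. Concavity also gives

$$M\{x'u>0,\ x't>0\}=\Psi(\delta)+\Psi(\pi/2-\delta)\ge\Psi(\pi/2)=\tfrac12q_M(\pi/2). \tag{6.3}$$

For any $t\in S_p$, the maximum of $u'\nu$ over unit vectors with $u't\le0$ is $\sin\min\{d(t,\nu),\pi/2\}$. Hence the requirement that $M$ imposes in (C2) is

$$q_M(d(t,\nu))\le1/2. \tag{6.4}$$

It is vacuous if $q_M(\pi/2)\le1/2$. Otherwise it says that $t$ lies in the closed cap about $\nu$ of radius

$$r=\max\{\delta:q_M(\delta)\le1/2\}<\pi/2.$$

Condition (C1) also defines a closed set, by Fatou's lemma, and this set contains at least one of any two antipodal points. So $C(H)$ is compact. It remains to satisfy (C1) together with any finite nonempty family of cap conditions.

Let these come from components $M_i$, with centers $\nu_i$, radii $r_i$ and functions $q_i=q_{M_i}$, where $q_i(\pi/2)>1/2$. Let $z$ be the point nearest the origin in the convex hull of the vectors $\nu_i/\cos r_i$.

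Suppose $z=0$. Retain a subfamily with distinct centers whose convex hull contains 0. Lemma 6.2 below provides disjoint cells $V_i$ with $\sum\lambda(V_i)=1$ and

$$1\ge\sum M_i(V_i)\ge\sum2\lambda(V_i)q_i(\pi/2)>1,$$

which is impossible.

We may therefore put $t=z/|z|$. Then $t'\nu_i\ge|z|\cos r_i>0$ for all $i$. Moreover $z$ is a convex combination of those $\nu_i/\cos r_i$ for which equality holds; call these indices active. It suffices to show that $|z|\ge1$ and $H\{x't>0\}>1/2$. Both statements are immediate if $\nu_i=t$ for an active $i$.

Otherwise write the active centers as $\nu_i=t\cos\delta_i+u_i\sin\delta_i$, with unit vectors $u_i\perp t$ and $0<\delta_i<\pi/2$. Projecting $z$ on $t^\perp$ shows that 0 is in the convex hull of the $u_i$. Retain a subfamily with distinct $u_i$ for which this is still true. Let $V_i$ be their cells in the unit sphere of $t^\perp$, with uniform probabilities $l_i$, so that $\sum l_i=1$. Put

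$$W_i=\{t\cos\theta+\omega\sin\theta:\ \omega\in V_i,\ 0<\theta<\pi\}.$$

For fixed $\theta$, the density of $M_i$ is a nondecreasing function of $u_i'\omega$. Apply Lemma 6.2 for each $\theta$, and integrate over $0<\theta<\pi$. This gives

$$1\ge\sum M_i(W_i)\ge\sum2l_iq_i(\delta_i).$$

Hence $q_i(\delta_i)\le1/2$ for some active $i$. For this index $\delta_i\le r_i$, and so $|z|=\cos\delta_i/\cos r_i\ge1$.

Integrating over $0<\theta<\pi/2$ instead, and using (6.3), gives

$$H\{x't>0\}\ge\sum2l_iM_i\{x'u_i>0,\ x't>0\}\ge\sum l_iq_i(\pi/2)>1/2.\qquad\square$$

The following comparison of a Voronoi cell with a hemisphere is a known device in convex geometry. See Linhart (1977), Bezdek and Schneider (2010) and Akopyan and Karasev (2012).

**LEMMA 6.2.** *Let $u_1,\dots,u_n$ be distinct unit vectors in $R^k$, $k\ge1$, with 0 in their convex hull. Let $\sigma$ be the uniform probability on the unit sphere of $R^k$, and put*

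$$V_i=\{\omega:\ u_i'\omega>u_j'\omega\text{ for all }j\ne i\}.$$

*These cells are disjoint and cover the sphere up to a null set. For every nondecreasing $\psi\ge0$,*

$$\int_{V_i}\psi(u_i'\omega)\,d\sigma\ge2\sigma(V_i)\int_{u_i'\omega>0}\psi(u_i'\omega)\,d\sigma.$$

**PROOF.** The first assertion is clear, as is the case $k=1$. Let $k\ge2$. Some convex combination of the $u_j$ vanishes, and it does not put all its weight on $u_i$. Hence $u_i'\omega>0$ on $V_i$.

The cone generated by $V_i$ is convex and contains $u_i$. So $V_i$ meets each meridian issuing from $u_i$ in an initial arc of length at most $\pi/2$. Along the meridian, $\psi(u_i'\omega)$ is nonincreasing. Its average over an initial arc, with weight $\sin^{k-2}\theta$, is therefore at least its average over $0<\theta<\pi/2$. The latter is the mean of $\psi(u_i'\omega)$ over the hemisphere, whichever meridian is used. Integrate over the meridians. □

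**PROOF OF PROPOSITION 3.1.** Equivariance follows from the construction.

Let $H\in U(\mu)\cup Q(\mu)$. Then $a_H(\mu)=0$. If $a_H(\nu)=0$, then $R_\nu$ fixes $m(H)$, so $\nu=\pm\mu$. Thus $N(H)=\{\mu\}$ and $T_0(H)=\{\mu\}$. To see that $\mu\in C(H)$, we show that

$$H\{x'u>0\}\le1/2\qquad\text{whenever }u'\mu\le0. \tag{6.5}$$

This gives (C2), and the choice $u=-\mu$ gives (C1).

Write $u=-c\mu+v$, with $c\ge0$ and $v\perp\mu$. In polar coordinates put $y=\cos\theta$. By symmetry, $H\{x'u<0\}-H\{x'u>0\}=E\chi$, where

$$2\chi=\operatorname{sign}\{cy+(1-y^2)^{1/2}v'\omega\}+\operatorname{sign}\{cy-(1-y^2)^{1/2}v'\omega\}.$$

For fixed $\omega$, the function $\chi$ is odd and nondecreasing in $y$. In either class, $y$ is stochastically at least as large as $-y$ given $\omega$. (For $Q(\mu)$, take $\omega$ uniform and independent of $y$, also at the poles.) Hence $E\chi\ge0$, which proves (6.5).

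If $H$ has a regular density and $c>0$, then $\chi=1$ for $y$ near 1, and the conditional density at each $y\in(0,1)$ exceeds that at $-y$. So (6.5) is strict in this case, a fact used below.

Finally, let $F\in U(\mu)$, $H\ge(1-\varepsilon)F$ and $t\in T^*(H)$. By (C1), $(1-\varepsilon)F\{x't<0\}\le1/2$. Since $F\{x't<0\}\to q_0$ as $t\to-\mu$, the breakdown point is at least $\bar\varepsilon$. □

**PROOF OF THEOREM 4.1(i).** If $f$ is rotationally symmetric, the assertion follows from Theorem 5.1, whose proof does not use the present theorem. Assume that it is not. Fix $0<c<\beta_0(f)$, and take $\tau$ from Lemma 6.3 below.

Let $H\ge(1-\varepsilon)F$. All statements about small $\varepsilon$ will be uniform in $H$. We have $\|H-F\|_V\le\varepsilon$ and $a_H(\mu)\le\varepsilon$. For small $\varepsilon$ we also have $\mu'm(H)>0$, and so $a_*\le\varepsilon$. Every $\nu\in N(H)$ then satisfies

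$$a_F(\nu)\le\varepsilon^{1/2}+2\varepsilon,\qquad\nu'm(H)\ge0.$$

Since $a_F$ is continuous and vanishes only at $\pm\mu$, the set $N(H)$ shrinks to $\mu$ as $\varepsilon\to0$.

Choose $\nu_*\in N(H)$ with $a_H(\nu_*)=a_*$. For small $\varepsilon$, the cap $B$ of radius $\tau$ about $\nu_*$ contains $N(H)$ and $\mu$, and lies in $\{\nu'm(H)\ge0\}$. The smallest rotation $\Gamma$ carrying $\nu_*$ to $\mu$ satisfies $\|\Gamma H-F\|_V\le\tau$. Apply Lemma 6.3 to $\Gamma H$ and rotate back. We obtain a point $t$ with

$$c\,d(t,\nu)\le a_H(\nu)\qquad\text{for all }\nu\in B.$$

So $\rho_H(t)\ge c$, and consequently $\rho_H(t_0)\ge c$ for every $t_0\in T_0(H)$.

If $\mu\in N(H)$, this gives $c\,d(t_0,\mu)\le\varepsilon$. If not, then $a_*<a_H(\mu)^2\le\varepsilon^2$, and

$$c\,d(t_0,\mu)\le c\{d(t_0,\nu_*)+d(\nu_*,t)+d(t,\mu)\}\le2\varepsilon^2+\varepsilon.$$

In both cases Lemma 6.4 below shows that $T_0(H)\subset C(H)$ for small $\varepsilon$. Then $T^*(H)=T_0(H)$, and the bound just obtained yields $\beta^-(T^*,F)\ge c$. □

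**LEMMA 6.3.** *Let $f\in\mathcal F$ have center $\mu$, and let $0<c<\beta_0(f)$. There is $\tau\in(0,\pi/4)$ with the following property. If $\|H-F\|_V\le\tau$, and $\mu$ minimizes $a_H$ on the cap of radius $\tau$ about $\mu$, then some $t$ satisfies $c\,d(t,\nu)\le a_H(\nu)$ for all $\nu$ in that cap.*

**PROOF.** Choose $c_1\in(c,\beta_0(f))$ and $\eta>0$ with $c_1(\bar\beta-\eta)/(\bar\beta+\eta)\ge c$.

Let $KH$ be the density $\int k(x'y)\,dH(y)$, where $k$ is a normalized von Mises kernel. This smoothing commutes with orthogonal maps and does not increase total variation distances. In particular it commutes with differentiation along rotations, so $KF\to f$ in $C^1$ as the kernel concentrates. Fix the kernel so that $KF-f$ has Lipschitz constant at most $\eta/3$.

Now take $\tau$ so small that the following two statements hold. First, $KH-KF$ has Lipschitz constant at most $\eta/3$ whenever $\|H-F\|_V\le\tau$. Second, $\sup|f\circ\Gamma_v-f+D_vf|\le\eta|v|/3$ for $|v|\le\tau$. With $h=KH$, it follows that

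$$\sup|h\circ\Gamma_v-h+D_vf|\le\eta|v|,\qquad|v|\le\tau.$$

By (6.1), and since $D_vf$ is odd,

$$a_H(\mu_v)\ge\|(h\circ\Gamma_v)^o\|_1\ge\|h^o-D_vf\|_1-\eta|v|.$$

Apply Lemma 6.1 to $a(v)=a_H(\mu_v)$, with $c_1$ in place of $c$, and take $t=\mu_w$. □

**LEMMA 6.4.** *If $f\in\mathcal F$ has center $\mu$ and is not rotationally symmetric, then $t\in C(H)$ whenever $d(t,\mu)$ and $\|H-F\|_V$ are sufficiently small.*

**PROOF.** Suppose that $t_n\to\mu$ and $\|H_n-F\|_V\to0$, with $t_n\notin C(H_n)$. Since $q_0>1/2$, condition (C1) holds for large $n$. So there are components $M_n\le H_n$, with densities $\psi_n(x'\nu_n)$, and unit vectors $u_n$ such that

$$u_n't_n\le0,\qquad M_n\{x'u_n>0\}>1/2.$$

The monotone functions $\psi_n$ are uniformly bounded on compact subsets of $(-1,1)$, because $M_n(S_p)\le1$. By Helly's selection theorem, along a subsequence $\nu_n\to\nu$, $u_n\to u$ and $\psi_n(x'\nu_n)\to\psi(x'\nu)$ almost everywhere, with $\psi$ nondecreasing. The densities of the $M_n$ are dominated by those of the absolutely continuous parts of the $H_n$, which converge to $f$ in $L_1$. So they converge in $L_1$ as well. The limit is a component $M\le F$ with $M\{x'u>0\}\ge1/2$, and $u'\mu\le0$.

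By (6.5) and its strict form, $u'\mu=0$ and $M=F$ on $\{x'u>0\}$.

If $u'\nu\le0$, then $M\{x'u>0\}\le M(S_p)/2$. This forces $M=F$. Then $F$ is rotationally symmetric about $\nu$, and its mean vector shows that $\nu=\mu$, contrary to assumption.

If $u'\nu>0$, then $\nu\ne\pm\mu$, and $f(x)=\psi(x'\nu)$ almost everywhere near $\nu$. The continuous function $f$ then has a local maximum at $\nu$. This contradicts $\partial f/\partial\theta<0$. □

**PROOF OF THEOREM 4.1(ii).** For $k\ge1$, let $\mathcal G_k$ be the set of $f\in\mathcal F$ for which there exist $\varepsilon\in(0,1/k)$, $H\ge(1-\varepsilon)F$ and $t\in T(H)$ with

$$\varepsilon<\{\beta_0(f)+1/k\}\,d(t,\mu(f)). \tag{6.6}$$

If $f\in\mathcal G_k$, then $\varepsilon^*(\delta;T,F)/\delta\le\beta_0(f)+1/k$ at $\delta=\varepsilon/\{\beta_0(f)+1/k\}$. These values of $\delta$ tend to 0 as $k\to\infty$, because $\beta_0(f)>0$ by the first part of the proof of Theorem 4.2. Hence $\beta^-(T,F)\le\beta_0(f)$ on $\bigcap_k\mathcal G_k$. By Lemma 2.1, it suffices to show that each $\mathcal G_k$ is open and dense.

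*Openness.* Let $f\in\mathcal G_k$, and choose $\tilde\varepsilon<1/k$ slightly larger than $\varepsilon$ so that (6.6) still holds. Since $f$ is bounded away from 0, every $\tilde f$ near $f$ satisfies $(1-\tilde\varepsilon)\tilde f\le(1-\varepsilon)f$. By Lemma 2.1, the same $H$ and $t$ then serve for $\tilde f$.

*Density.* Fix $f\in\mathcal F$ with center $\mu$, and fix $c$ with $\beta_0(f)<c<\beta_0(f)+1/k$. There is $g\in L_1$ such that the closed balls in $\mu^\perp$ with centers $v$ and radii $\|g-D_vf\|_1/c$ have no common point. Replacing $g$ by $g^o$ does not increase the radii, so we may take $g$ odd. In particular $\int g\,d\lambda=0$.

By compactness, finitely many of these balls, centered at $v_1,\dots,v_n$, already have no common point. Put $r_i=\|g-D_{v_i}f\|_1$. The function $\max_i(c|w-v_i|-r_i)$ is positive and continuous, and it tends to infinity with $|w|$. So there is $\eta>0$ with

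$$\max_i\,(c|w-v_i|-r_i)\ge4\eta\qquad\text{for all }w\perp\mu. \tag{6.7}$$

The functions $|g-D_{v_i}f|$ are even. Choose even $C^1$ functions $e_i$, vanishing near $\pm\mu$, with

$$\sum_i\big\|e_i-|g-D_{v_i}f|\big\|_1<\eta.$$

For small $s>0$ define

$$h_{i,s}=(f-se_i)\circ\Gamma_{-sv_i}=f+s(D_{v_i}f-e_i)+o(s),$$

where the remainder is uniform on $S_p$. The normalization $f_{i,s}$ of $h_{i,s}$ is regular, because $\partial f/\partial\theta$ is bounded away from 0 on the support of $e_i$. Its center is $\mu_{sv_i}$, and $f_{i,s}\to f$ in $C^1$ as $s\to0$.

Since $D_{v_i}f-|g-D_{v_i}f|\le g$ for every $i$,

$$Z_s:=\int\max_ih_{i,s}\,d\lambda\le1+s\eta+o(s).$$

Also $\int h_{i,s}\,d\lambda\ge1-s(r_i+\eta)$. Let $H_s$ have density $\max_ih_{i,s}/Z_s$. For small $s$ and every $i$ we then have

$$H_s\ge(1-\varepsilon_{i,s})F_{i,s},\qquad\varepsilon_{i,s}=s(r_i+3\eta).$$

Choose $t_s\in T(H_s)$. Suppose that $c\,d(t_s,\mu_{sv_i})\le\varepsilon_{i,s}$ for all $i$, along a sequence $s\to0$. Then $t_s=\mu_{sw_s}$ with $w_s$ bounded. Any limit point $w$ satisfies $c|w-v_i|\le r_i+3\eta$ for all $i$, contrary to (6.7).

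So, for every small $s$, some $i$ has $\varepsilon_{i,s}<c\,d(t_s,\mu_{sv_i})$. For small $s$ we also have $\varepsilon_{i,s}<1/k$ and, by Lemma 2.1, $c<\beta_0(f_{i,s})+1/k$. Thus $f_{i,s}\in\mathcal G_k$ for that $i$, and $f$ lies in the closure of $\mathcal G_k$. □

**PROOF OF THEOREM 4.2.** Put $J=\{(2p-2)/p\}^{1/2}$. We first show that $\beta_0\ge\bar\beta/J$.

Given $g$, let $r(v)=\|g-D_vf\|_1/\bar\beta$. Then $|v-\tilde v|\le r(v)+r(\tilde v)$ for all $v,\tilde v\perp\mu$. We must show that the balls with centers $v$ and radii $Jr(v)$ have a common point. This is Grünbaum's theorem; here is a short proof.

By Helly's intersection theorem in $\mu^\perp$, it suffices to treat $p$ balls, with centers $v_i$ and original radii $r_i$. By a limiting argument we may assume $r_i>0$. Let $w$ minimize $\max_i|v_i-w|/r_i$, and suppose that the minimum $\rho$ is positive. For the indices attaining the maximum, write $v_i-w=\rho r_iu_i$. Minimality implies $\sum l_iu_i=0$ for some convex weights $l_i$. Since $\sum l_i^2\ge1/p$, expanding $|\sum l_iu_i|^2=0$ shows that some pair has $u_i'u_j\le-1/(p-1)$. For that pair,

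$$(r_i+r_j)^2\ge\rho^2|r_iu_i-r_ju_j|^2\ge\rho^2(r_i+r_j)^2\,\frac{1-u_i'u_j}{2}\ge\frac{\rho^2(r_i+r_j)^2}{J^2}.$$

Thus $\rho\le J$, as required.

For $p=2$ we have $J=1$, and so $\beta_0=\bar\beta$. To prove sharpness for $p\ge3$, take unit vectors $u_1,\dots,u_p\perp\mu$ with $u_i'u_j=-1/(p-1)$ for $i\ne j$. They satisfy

$$\sum u_j=0,\qquad\sum(u_j'v)^2=\frac{p}{p-1}|v|^2\quad(v\perp\mu). \tag{6.8}$$

Put $\ell_k(x)=\{\sum_j(u_j'x)^{2k}\}^{1/(2k)}$ and $\ell(x)=\max_j|u_j'x|$. By (6.8), $\ell_k\ge\ell\ge(p-1)^{-1/2}\sin\theta$.

Let $\zeta$ be a nonincreasing $C^1$ function that equals 1 near 0 and vanishes on $[p^{-1/2},\infty)$. Define

$$\phi_k(x)=\zeta(\ell_k(x))\,1\{x'\mu>0\}+(2+x'\mu)/k.$$

The first term is even, is constant near $\mu$ and vanishes near the equator. It is nonincreasing along meridians, since $\ell_k(x)=\ell_k(\omega)\sin\theta$. Hence the normalization $f_k$ of $\phi_k$ is regular.

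Let $B_j$ be the set where $|u_j'x|$ is the unique maximum. These sets cover $S_p$ up to a null set, because $p\ge3$. We have $D_v(u_j'x)=-(u_j'v)x'\mu$. The partial derivative of $\ell_k$ with respect to $u_j'x$ is bounded by 1, and converges almost everywhere to $\operatorname{sign}(u_j'x)1_{B_j}$. By dominated convergence, uniformly for $|v|\le1$,

$$D_v\phi_k\to Lv:=\sum_j(u_j'v)\,\xi_j\quad\text{in }L_1,$$

where

$$\xi_j(x)=-\zeta'(\ell(x))\,(x'\mu)_+\operatorname{sign}(u_j'x)\,1_{B_j}(x).$$

The $\xi_j$ live on disjoint sets. By the symmetry of the simplex they have a common norm $\|\xi_j\|_1=b>0$.

Real numbers $y_j$ with sum 0 satisfy $(\sum|y_j|)^2\ge2\sum y_j^2$. So (6.8) gives

$$\|Lv\|_1=b\sum|u_j'v|\ge b\Big(\frac{2p}{p-1}\Big)^{1/2}|v|.$$

On the other hand, $g=-(p-1)^{-1}\sum\xi_j$ satisfies $Lu_i-g=p\,\xi_i/(p-1)$. Hence $\|g-Lu_i\|_1=bp/(p-1)$ for every $i$. Apply (2.2) to $f_k$, with $g$ divided by the same normalizing constant as $\phi_k$. The constant cancels in the ratio, and

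$$\limsup_{k\to\infty}\frac{\beta_0(f_k)}{\bar\beta(f_k)}\le\frac{p/(p-1)}{\{2p/(p-1)\}^{1/2}}=\frac1J.$$

This proves that $\inf\beta_0/\bar\beta=1/J$.

By Theorem 4.1(i), $T^*$ achieves at least this ratio everywhere on $\mathcal F$. By Theorem 4.1(ii) and the continuity of $\beta_0/\bar\beta$, no estimator achieves a larger one everywhere. □

**PROOF OF THEOREM 5.1.** If $H\ge(1-\varepsilon)F$, then $(1-\varepsilon)F$ is a component of $H$. By (6.4), every $t\in T^*(H)$ satisfies $(1-\varepsilon)q_F(d(t,\mu))\le1/2$. Since $q_F$ is nondecreasing, the left side of (5.2) is at least the right side.

Let $\delta\le\pi/2$. Write $\mu=\nu\cos\delta+u\sin\delta$, with $\nu,u$ orthonormal. The center of $R_\nu F$ is $\nu\cos\delta-u\sin\delta$, at distance $2\delta$ from $\mu$. We have $f\ge f\circ R_\nu$ on $\{x'u>0\}$, and the reverse inequality on $\{x'u<0\}$. Hence

$$1+a_F(\nu)=\int\max(f,f\circ R_\nu)\,d\lambda=2q_F(\delta). \tag{6.9}$$

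The distribution $H$ with density $\max(f,f\circ R_\nu)/\{2q_F(\delta)\}$ dominates both $F/\{2q_F(\delta)\}$ and $R_\nu F/\{2q_F(\delta)\}$. Any $t\in T(H)$ is at distance at least $\delta$ from one of the two centers. If $T$ is equivariant, its breakdown functions at $F$ and $R_\nu F$ agree, and the upper bound follows.

Next let $\varepsilon>\bar\varepsilon$, and put $H=(1-\varepsilon)F+\varepsilon\Delta_{-\mu}$, where $\Delta_{-\mu}$ is the point mass at $-\mu$. By unimodality, $F\{x'\mu>c\}-F\{x'\mu<-c\}\le2q_0-1$ for $c\ge0$. So, for $0\le c<1$,

$$H\{x'\mu<-c\}-H\{x'\mu>c\}\ge\varepsilon-(1-\varepsilon)(2q_0-1)>0.$$

Thus $H\in Q(-\mu)$. An estimator that is Fisher consistent for $Q$ takes the value $-\mu$ at $H$. This gives the upper bound for $\delta\ge\pi/2$.

By Proposition 3.1 both upper bounds apply to $T^*$, which proves (5.2). For regular $f$, (6.9) and (6.2) give $2q_F(\delta)-1=\delta\bar\beta(f)+o(\delta)$. Hence the slope is $\bar\beta(f)$. □

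**PROOF OF COROLLARY 5.1.** For (1.1) we have $D_vf=\kappa(x'v)f$, so $\bar\beta=\kappa E|X'v|$ for a unit vector $v\perp\mu$. With $dS$ denoting surface area,

$$\int e^{\kappa x'\mu}\,dS=(2\pi)^{p/2}\kappa^{1-p/2}I_{p/2-1}(\kappa).$$

Projecting the two hemispheres $\{\pm x'v>0\}$ on the unit ball of $v^\perp$ gives

$$\int|x'v|\,e^{\kappa x'\mu}\,dS=2\int_{y\in R^{p-1},\,|y|\le1}e^{\kappa y_1}\,dy=2(2\pi/\kappa)^{(p-1)/2}I_{(p-1)/2}(\kappa).$$

Thus $\bar\beta=(2\kappa/\pi)^{1/2}I_{(p-1)/2}(\kappa)/I_{p/2-1}(\kappa)$, and Theorem 5.1 yields the stated formula.

For $a+b>-1$, the product formula [Olver et al. (2010), 10.32.15] reads

$$I_a(\kappa)I_b(\kappa)=\frac2\pi\int_0^{\pi/2}I_{a+b}(2\kappa\cos\varphi)\cos\{(a-b)\varphi\}\,d\varphi.$$

Taking $a+b=p-1$, first with $a-b=0$ and then with $a-b=1$, shows that $I_{(p-1)/2}^2>I_{p/2-1}I_{p/2}$. The ratio of the two sides tends to 1 as $\kappa\to\infty$, since $I_a(\kappa)\sim e^\kappa(2\pi\kappa)^{-1/2}$ for each $a$. Optimality follows from Theorem 5.1 and Proposition 2.1. □

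**PROOF OF PROPOSITION 5.1.** Let $F_j$ be the empirical distribution of $X_1,\dots,X_j$. Spherical caps form a Vapnik–Chervonenkis class. Hence, almost surely, $|F_j(B)-F(B)|=O\{(j^{-1}\log j)^{1/2}\}$ uniformly over caps $B$ [Vapnik and Chervonenkis (1971)].

Let $B_x$ be the cap of measure $n^{-1/4}$ about $x$. The density of $\hat H_n$ at $x$ is at least $(1-\varepsilon)n^{1/4}F_{n-k}(B_x)$. Since $n-k\ge(1-\varepsilon)n$ and $f$ is uniformly continuous, this equals $(1-\varepsilon)f(x)+o(1)$ uniformly in $x$.

Choose $\tilde\varepsilon$ strictly between $\varepsilon$ and $\varepsilon^*(\delta;T^*,F)$. As $f$ is bounded away from 0, we have $\hat H_n\ge(1-\tilde\varepsilon)F$ for all large $n$. The conclusion follows from the definition of the breakdown function. □
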